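# Nonlinear Segregation Indices on Small Units: Sharp Bounds and Their Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

When units have $K$ members, a binomial mixture model identifies only the first $K$ moments of the probability of belonging to the minority. D'Haultfœuille and Rathelot reduced the sharp bounds on linear segregation indices to distributions with $K+1$ support points, and left open nonlinear indices such as the Gini. We allow the index to contain the integral of a concave function of the cdf. The sharp upper bound is then the value of an explicit, unconstrained convex program in $K$ variables, and a similar program applies when unit sizes vary. For the Gini index and moments in the interior of the moment space, no finite support attains this bound, and $\ell$ support points leave an error of exact order $\ell^{-2}$. For $K\ge4$, the lower bound requires at least $3\lfloor K/4\rfloor$ points on an open set of moments. Finally, suppose that the probability has mean $m_1$ and an almost everywhere positive density $f$ with $J=\int u(1-u)f(u)^2du<\infty$. As $K\to\infty$, the identified set of the Gini index has width asymptotic to $\pi^2J/[3m_1(1-m_1)K^2]$, and the true index lies within $o(K^{-2})$ of its upper end.

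**JEL Classification:** C13, C14, J71.

**Keywords:** segregation, Gini index, partial identification, moment problem.

## 1 Introduction

Segregation is often studied in firms or classrooms with only a few members. The minority share of such a unit is a noisy measure of the probability $p$ that one of its members belongs to the minority. Indices computed from these shares therefore mix segregation with chance.

Carrington & Troske (1997) adjust the index for this effect, and Rathelot (2012) fits a parametric distribution for $p$. D'Haultfœuille & Rathelot (2013, 2017), hereafter DR, leave the distribution unrestricted. They show that units of size $K$ reveal exactly the first $K$ moments of $p$. Their main theorem states that, for an index that is linear in the distribution of $p$, both sharp bounds can be found among distributions with at most $K+1$ support points. The Gini index is not linear. DR (2013) note that their argument still gives its lower bound, and they leave the upper bound open.

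In this paper, we first extend their theorem to a class that contains both the linear indices and the Gini index. The upper bound becomes the minimum of an explicit convex function of $K$ variables. We also obtain sharp bounds for a population with several unit sizes. There, the averaging formula of DR is unavailable, because it relies on linearity.

Second, we study how many support points the Gini index requires. If the moments are interior to the moment space, the distribution attaining the upper bound has no atom in $(0,1)$, and the best distribution with $\ell$ points misses the bound by an amount of order $\ell^{-2}$. For the lower bound, about $K/2$ points are always enough to match the moments, but $3\lfloor K/4\rfloor$ can be needed to reach the bound.

Third, we find the exact asymptotic width of the identified set. The result covers the Gini index and its analogues with a twice continuously differentiable concave function. It requires $p$ to have an almost everywhere positive density $f$ with $\int u(1-u)f^2<\infty$. The width is then an explicit constant times $K^{-2}$, up to $o(K^{-2})$. To this precision the true index is at the top of the set, and every admissible distribution with $K/2+o(K)$ support points is at the bottom. The proof rests on an $L^2$ inequality for functions with a spectral gap and a one-sided bound on their derivative.

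Section two contains the identification results and relates them to earlier work. Section three shows that the estimated upper bound is asymptotically normal at interior moments. Section four concludes. Proofs are in the appendix.

## 2 Identification

### 2.1 The setting

A unit has size $K\ge2$ and an unobserved probability $p\in[0,1]$ with cdf $F_p$. Given $(K,p)$, its number $X$ of minority members is binomial $B(K,p)$. We identify a distribution with its cdf and write $m_j=E(p^j)$.

**Assumption 2.1** *The index is $\theta_0=\nu(\Phi(F_p),m_1)$, where $\nu(\cdot,m_1)$ is continuous and strictly increasing, and*
$$\Phi(F)=\int h\,dF+\int_0^1\varphi(F(u))\,du .$$
*The function $h$ is continuous on $[0,1]$ and may depend on $m_1$. The function $\varphi$ is continuous and concave on $[0,1]$.*

Every weakly continuous linear functional has the form $\int h\,dF$, so $\varphi=0$ gives the class of DR. The Gini index is
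$$\frac{1}{m_1(1-m_1)}\int_0^1F_p(u)\,(1-F_p(u))\,du ,$$
which corresponds to $h=0$ and $\varphi(t)=t(1-t)$. Other normalizations only change $\nu$. Since $m_1$ is identified, we state all bounds in terms of $\Phi$.

### 2.2 Identification with a fixed unit size

Let $K$ be constant. Let $\mathcal M$ be the set of vectors formed by the first $K$ moments of a distribution on $[0,1]$. For $m\in\mathcal M$, let $\mathcal P_m$ be the set of distributions with these moments. The law of $X$ and the vector $m=(m_1,\dots,m_K)$ determine each other (DR).

The set $\mathcal P_m$ is convex and weakly compact, and $\Phi$ is weakly continuous. The identified set of $\Phi(F_p)$ is therefore the interval with endpoints
$$\underline\Phi=\min_{\mathcal P_m}\Phi,\qquad \overline\Phi=\max_{\mathcal P_m}\Phi .$$
We write $\overline\Phi_\ell$ for the maximum over members of $\mathcal P_m$ with at most $\ell$ support points. Because $\Phi$ is concave, DR's argument shows that $\underline\Phi$ is attained with at most $K+1$ points.

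To describe the upper bound, let
$$\psi(y)=\max_{0\le t\le1}\{\varphi(t)+ty\},$$
and let $T(y)$ be the largest maximizer. For a polynomial $Q$, put $R_Q=Q-h$. Let $C_Q$ be the greatest convex minorant of $R_Q$ on $[0,1]$, and $s_Q$ its right derivative. Define
$$\Gamma(Q)=E[Q(p)]-R_Q(1)+\int_0^1\psi(s_Q(u))\,du . \tag{2.1}$$
If $Q$ has degree at most $K$, then $E[Q(p)]$ is a known linear function of $m$. Finally, let $F_Q$ be the cdf on $[0,1]$ that equals $T(s_Q(u))$ for $0<u<1$. It may have atoms at $0$ and $1$.

**Theorem 2.1** *Under Assumption 2.1, $\Gamma$ is convex and*
$$\overline\Phi=\inf\{\Gamma(Q):\ \deg Q\le K,\ Q(0)=0\}.$$
*The infimum is attained if $m$ is interior to $\mathcal M$. If, in addition, $\varphi$ is strictly concave, then $\Gamma$ is differentiable and $\Phi$ has a unique maximizer $F^*$ on $\mathcal P_m$. This maximizer equals $F_Q$ for every minimizer $Q$ of $\Gamma$.*

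The program has $K$ variables and no constraints, and any trial polynomial gives a valid upper bound. For the Gini index,
$$T(y)=\min\{1,\max\{0,(1+y)/2\}\},$$
and $\psi(y)$ equals $0$, $(1+y)^2/4$ and $y$ on $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$ respectively. If $p$ is uniform, for example, then $Q(u)=u^2-u$ gives $\Gamma(Q)=1/6=\Phi(F_p)$. The upper bound is then the true value for every $K\ge2$.

The next theorem shows that no finite-support reduction can replace this program.

**Theorem 2.2** *Suppose that Assumption 2.1 holds with $h=0$ and $\varphi$ strictly concave, and that $m$ is interior to $\mathcal M$. Let $Q$ minimize $\Gamma$.*

*(i) $F^*$ gives positive mass to $(0,1)$ and has no atom there. Hence $\overline\Phi_\ell<\overline\Phi$ for every $\ell$. On $(0,1)$, $F^*$ equals $T(Q')$ on at most $\lfloor K/2\rfloor$ intervals and is locally constant elsewhere.*

*(ii) If $\varphi\in C^2[0,1]$ and $\varphi''<0$, there are $c_1,c_2>0$, depending on $K$, $m$ and $\varphi$, such that*
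$$c_1\ell^{-2}\le\overline\Phi-\overline\Phi_\ell\le c_2\ell^{-2}\qquad\text{for all }\ell\ge K+1 .$$

For the Gini index, the extremal cdf is thus piecewise polynomial. DR (2013) suggested letting the number of support points grow with the sample size $n$. By (ii), the resulting approximation error is $o(n^{-1/2})$ if and only if $\ell/n^{1/4}\to\infty$.

We turn to the lower bound. For interior $m$, the set $\mathcal P_m$ contains two *principal representations*, each with at most $(K+3)/2$ support points (Karlin & Studden, 1966, Chapter II). DR (2017) show that they attain both bounds for the Theil index. One might hope that about $K/2$ points also suffice for the Gini lower bound. They do not.

**Theorem 2.3** *Suppose that $K\ge4$ and that Assumption 2.1 holds with $h=0$ and $\varphi$ strictly concave and Lipschitz. There is a nonempty open set of vectors $m\in\mathcal M$ for which every minimizer of $\Phi$ on $\mathcal P_m$ has at least $3\lfloor K/4\rfloor$ support points.*

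For $K=8$, six points can be required, whereas the principal representations have five.

### 2.3 Identification with a random unit size

Now let $K$ take finitely many values $k\ge2$, with probabilities $a_k>0$, and allow any dependence between $p$ and $K$. The data identify the vector $m^k$ of the first $k$ moments of $p$ given $K=k$. The admissible distributions of $p$ are the mixtures $\sum_ka_kF^k$ with $F^k\in\mathcal P_{m^k}$. Let $\underline\Phi$ and $\overline\Phi$ be the extremes of $\Phi$ over these mixtures.

A nonlinear $\Phi$ couples the size groups, so their bounds cannot be averaged. Instead, take one polynomial $Q_k$ of degree at most $k$ for each size. For $Q=(Q_k)_k$, set
$$R_Q=\min_kQ_k-h .$$
Define $C_Q$, $s_Q$ and $F_Q$ from $R_Q$ as before. Define $\Gamma$ by (2.1), with $E[Q_K(p)]$ in place of $E[Q(p)]$.

**Theorem 2.4** *Under Assumption 2.1, the identified set of $\Phi(F_p)$ is $[\underline\Phi,\overline\Phi]$. The lower bound is attained with at most $k+1$ support points in each $F^k$. The function $\Gamma$ is convex, and $\overline\Phi=\inf_Q\Gamma(Q)$.*

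*If every $m^k$ is interior to its moment space, the infimum is attained. If $\varphi$ is also strictly concave, the maximizing mixture $F^*$ is unique and equals $F_Q$ for every minimizer $Q$. If, moreover, $h=0$, then $F^*$ gives positive mass to $(0,1)$ and has no atom there.*

### 2.4 The width of the identified set

We return to a constant unit size, fix the distribution of $p$, and let $K$ grow. Write $m(K)$ for the first $K$ moments of $p$, and $\underline\Phi(K)$, $\overline\Phi(K)$ for the corresponding bounds.

**Assumption 2.2** *$F_p$ has a density $f$ that is positive almost everywhere on $(0,1)$ and satisfies $\int_0^1u(1-u)f(u)^2du<\infty$.*

The density need not be continuous or bounded. Every finite mixture of beta distributions qualifies.

**Theorem 2.5** *Suppose that Assumption 2.1 holds with $h=0$ and $\varphi\in C^2[0,1]$, and that Assumption 2.2 holds. Let*
$$\Lambda=\frac{\pi^2}{6}\int_0^1|\varphi''(F_p(u))|\,u(1-u)\,f(u)^2\,du .$$
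*Then, as $K\to\infty$,*
$$\overline\Phi(K)=\Phi(F_p)+o(K^{-2}),\qquad \underline\Phi(K)=\Phi(F_p)-\Lambda K^{-2}+o(K^{-2}).$$
*Moreover, $\Phi(G_K)=\underline\Phi(K)+o(K^{-2})$ for every sequence $G_K\in\mathcal P_{m(K)}$ with at most $K/2+o(K)$ support points.*

For the Gini index, $|\varphi''|=2$, and $K^2$ times the width of the identified set converges to
$$\frac{\pi^2}{3\,m_1(1-m_1)}\int_0^1u(1-u)f(u)^2\,du .$$
When $\Lambda>0$, the two bounds play different roles. The upper bound approaches the true index faster than the set shrinks. The two principal representations, which span the whole identified set of the Theil index, both end up at the bottom of the set. Thus, under Assumption 2.2, they give the lower bound to first order, although Theorem 2.3 shows that they need not give it exactly.

### 2.5 Comparison with other approaches

Reductions of moment problems to finitely many points are classical (Hoeffding, 1955; Karlin & Studden, 1966). The results of DR (2017), implemented by D'Haultfœuille, Girard & Rathelot (2021), concern monotone transformations of linear functionals. Banks, Glinnan & Komarova (2025) bound the Gini index with interval data, a setting in which finite supports do suffice.

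The technique behind Theorem 2.1 is not new. The convex minorant argument goes back to Moriguti (1953). Rustagi (1957) optimized integrals of convex functions of a cdf on a bounded interval, given the mean and the variance. Li, Peng, Shao & Teo (2026) and Gao, Li, Wang & Zhang (2026) study worst-case distortion functionals under moment information, the latter through a convex variational theory that includes bounded supports. We adapt this approach to binomial mixtures and extend it to mixtures of groups with different moment constraints. To our knowledge, that extension, the rate in Theorem 2.2, and Theorems 2.3 and 2.5 are new.

Lemma A.2, which drives Theorem 2.5, is an $L^2$ counterpart of Hörmander's (1954) one-sided form of Bohr's inequality. Its kernel comes from the known one-sided approximation of Bernoulli functions (see Carneiro, 2008), and we rederive the case we need. We also use a theorem of Vaaler (1985) and a standard lower bound from quantization theory (Graf & Luschgy, 2000). The limiting distribution of support points that appears in the proof is the arcsine law, known for Gaussian quadrature since Erdős & Turán (1940).

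## 3 Estimation

Let $(X_i,K_i)_{i\le n}$ be an i.i.d. sample from the model of Section 2.3, which includes a constant unit size. Write $(x)_j=x(x-1)\cdots(x-j+1)$. For $Q_k(u)=\sum_{j=0}^k\lambda_{kj}u^j$, put
$$Y_i(Q)=\sum_{j=0}^{K_i}\lambda_{K_ij}\frac{(X_i)_j}{(K_i)_j}.$$
Then $E[Y_i(Q)]=E[Q_K(p)]$. Let $\widehat\Gamma$ be $\Gamma$ with this expectation replaced by the sample mean of the $Y_i(Q)$, and let $\widehat m_1$ be the sample mean of $X_i/K_i$. We estimate $\overline\theta=\nu(\overline\Phi,m_1)$ by
$$\widehat\theta=\nu\big(\inf_Q\widehat\Gamma(Q),\ \widehat m_1\big),$$
with an arbitrary value if the infimum is $-\infty$.

**Theorem 3.1** *Suppose that Assumption 2.1 holds with $h=0$ and $\varphi$ strictly concave and $C^1$. Suppose that $\nu$ is $C^1$ near $(\overline\Phi,m_1)$, with partial derivatives $\nu_1,\nu_2$ at that point, and that every $m^k$ is interior. Then the minimizer $Q$ of $\Gamma$ is unique up to adding the same constant to all $Q_k$, and*
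$$\sqrt n\,(\widehat\theta-\overline\theta)\xrightarrow{d}\mathcal N\big(0,\ \mathrm{Var}[\nu_1Y_1(Q)+\nu_2X_1/K_1]\big).$$

Uniqueness and differentiability, which DR (2013) assume for their bootstrap, are here consequences of strict concavity. The limit is pointwise, and we make no claim near the boundary of the moment space.

## 4 Conclusion

For the Gini index, the sharp upper bound solves an explicit convex program, with fixed or random unit sizes. At interior moments it is never attained by a distribution with finite support. Under Assumption 2.2, the identified set shrinks at rate $K^{-2}$ with a known constant.

Two questions remain. The number of support points needed for the Gini lower bound in the worst case lies between $3\lfloor K/4\rfloor$ and $K+1$, and we have not determined it. We have also not developed inference on that bound.

## A Proofs

### Proof of Theorems 2.1 and 2.4

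We treat random sizes. A constant size is the case of a single group.

The product $\prod_k\mathcal P_{m^k}$ is compact and convex, and $\Phi(\sum_ka_kF^k)$ is continuous and concave on it. Its range is therefore a compact interval. By Bauer's principle, the minimum is attained at an extreme point. Each component of that point is extreme in $\mathcal P_{m^k}$, so it has at most $k+1$ support points (DR, 2013, proof of Theorem 2.1).

**The Lagrangian.** Fix $Q$ and drop it from the subscripts of $R$, $C$ and $s$. The function $C$ is continuous, equals $R$ at $0$ and $1$, and is affine on each component of $\{R>C\}$. Being convex, it is absolutely continuous. Hence $\int C\,dF=R(1)-\int_0^1sF\,du$ for every cdf $F$ on $[0,1]$.

Let $\Gamma_0(Q)=\int_0^1\psi(s)\,du-R(1)$. Take nonnegative measures $\mu_k$ whose sum is a probability distribution $F$. The last identity gives
$$\Gamma_0(Q)-\Big[\Phi(F)-\sum_k\int Q_k\,d\mu_k\Big]
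=\sum_k\int(Q_k-h-C)\,d\mu_k+\int_0^1\big[\psi(s)-\varphi(F)-sF\big]du. \tag{A.1}$$
All integrands on the right are nonnegative.

The function $T$ is nondecreasing and right-continuous, so $F_Q$ is well defined. It is constant on each component of $\{R>C\}$, so it is carried by $\{R=C\}$. Take $F=F_Q$, and assign each point $u$ to the first $k$ that minimizes $Q_k(u)$. The right side of (A.1) then vanishes. Thus $\Gamma_0(Q)$ is the maximum of the bracket on the left. If $\varphi$ is strictly concave, the last integral vanishes only for $F=F_Q$.

**Duality.** Let $B$ be the compact convex set of arrays $b=(\int u^jd\mu_k)_{k,\,0\le j\le k}$ generated by such measures. Let $V(b)$ be the maximum of $\Phi(\sum_k\mu_k)$ given $b$. It is concave and upper semicontinuous. The data determine $b^0=(a_k(1,m^k))_k$, and $\overline\Phi=V(b^0)$. Writing $\langle Q,b\rangle=\sum_k\int Q_kd\mu_k$, we have shown that
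$$\Gamma(Q)=\max_{b\in B}\{V(b)+\langle Q,b^0-b\rangle\}.$$
So $\Gamma$ is convex, and $\inf\Gamma=V(b^0)$ by biconjugation (Rockafellar, 1970, Theorem 12.2). The minimizers of $\Gamma$ are the supergradients of $V$ at $b^0$. If every $m^k$ is interior, $b^0$ is in the relative interior of $B$, so a supergradient exists (ibid., Theorem 23.4). Adding the same constant to all $Q_k$ leaves $\Gamma$ unchanged, which justifies the normalization in Theorem 2.1.

If $Q$ minimizes $\Gamma$ and the $\mu_k=a_kF^k$ are admissible, the left side of (A.1) equals $\overline\Phi-\Phi(F)$. For strictly concave $\varphi$, every maximizer is therefore $F_Q$. With a single group, the maximizing $b$ in the formula for $\Gamma$ is then unique for each $Q$, so $\Gamma$ is differentiable (ibid., Theorems 23.5 and 25.1).

**Absence of atoms.** Let $h=0$, let $\varphi$ be strictly concave, and let all $m^k$ be interior. Suppose that $C(u)=Q_k(u)$ at some $u\in(0,1)$. Since $C\le Q_k$,
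$$C'(u-)\ge Q_k'(u)\ge C'(u+).$$
Convexity forces equality, so $C'(u)=Q_k'(u)$. At all other points of $(0,1)$, $C$ is locally affine. Thus $s$ is continuous on $(0,1)$. The function $T$ is continuous by strict concavity, so $F^*$ has no atom in $(0,1)$.

Finally, each admissible $F^k$ gives positive mass to $(0,1)$. Otherwise $m^k_2=m^k_1$, and $m^k$ would be on the boundary. $\square$

### Proof of Theorem 2.2

We use the following bound here and in the proof of Theorem 2.5. Lebesgue measure is denoted by $|\cdot|$.

**Lemma A.1** *Let $I$ be a bounded interval, $E$ a measurable set and $\lambda>0$. Suppose that $H(t)-H(t')\ge\lambda|E\cap[t',t]|$ for all $t'<t$ in $I$. If $G$ is a step function with at most $\ell$ jumps in $I$, then*
$$\int_I(H-G)^2\ge\frac{\lambda^2|E\cap I|^3}{12(\ell+1)^2}.$$

**Proof:** Let $S$ be the intersection of $E$ with an interval on which $G$ is constant, and suppose $|S|>0$. The map $y(t)=|S\cap(-\infty,t]|$ sends Lebesgue measure on $S$ to Lebesgue measure on $[0,|S|]$. Therefore
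$$\int_S(H-G)^2\ge\frac1{2|S|}\iint_{S^2}(H(t)-H(t'))^2\ge\frac{\lambda^2}{2|S|}\iint_{S^2}(y(t)-y(t'))^2=\frac{\lambda^2|S|^3}{12}.$$
Sum over at most $\ell+1$ such sets and use the convexity of the cube. $\square$

*(i)* The statement on atoms was proved above. The maximum $\overline\Phi_\ell$ is attained whenever its constraint set is nonempty, so uniqueness of $F^*$ gives $\overline\Phi_\ell<\overline\Phi$.

Let $Z=\{u\in(0,1):Q(u)=C(u)\}$. Comparing second differences of $Q$ and $C$ shows that $Q''\ge0$ on $Z$. The polynomial $Q''$ is not identically zero, since $F^*$ is not constant on $(0,1)$. It changes sign at most $K-2$ times. Hence $\{Q''\ge0\}\cap[0,1]$ consists of finitely many points and at most $\lfloor K/2\rfloor$ nondegenerate intervals.

Each of these intervals meets $Z$ in a connected set. Otherwise a component of $\{Q>C\}$ would lie inside it, and $Q$ would exceed its chord where it is convex. On $Z$ we have $F^*=T(Q')$. Off $Z$, $F^*$ is locally constant, and by continuity this also holds at isolated points of $Z$.

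*(ii)* The function $T$ is now Lipschitz, so by (i) $F^*$ is Lipschitz on $(0,1)$. On some interval we have $0<F^*<1$ and $(F^*)'=Q''/|\varphi''(F^*)|\ge\lambda>0$. By (A.1) and strong concavity, every $F\in\mathcal P_m$ satisfies
$$\overline\Phi-\Phi(F)\ge\tfrac12\min|\varphi''|\int_0^1(F-F^*)^2du .$$
Lemma A.1 gives the first inequality.

For the second, keep the atoms of $F^*$ at $0$ and $1$, and cut $(0,1)$ into $N$ equal intervals. By Carathéodory's theorem, the restriction of $F^*$ to each interval can be replaced by at most $K+1$ atoms in its support, without changing the moments of orders $0,\dots,K$. The resulting $F\in\mathcal P_m$ has at most $(K+1)N+2$ points, and $|F-F^*|=O(1/N)$ uniformly.

Since $F$ is carried by $\{Q=C\}$, the first term on the right of (A.1) is zero. Almost everywhere on $\{F^*\in\{0,1\}\}$ we have $F=F^*$. Elsewhere $s=-\varphi'(F^*)$, so the last integrand is at most $\frac12\max|\varphi''|(F-F^*)^2$. Thus $\overline\Phi-\Phi(F)=O(N^{-2})$. Take the largest $N$ with $(K+1)N+2\le\ell$, and enlarge $c_2$ to cover the finitely many remaining $\ell$. $\square$

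### Proof of Theorem 2.3

Let $r=\lfloor K/4\rfloor$. Partition $[0,1]$ into $I_1=[0,1/r]$ and $I_j=((j-1)/r,j/r]$ for $2\le j\le r$, with midpoints $z_j$. For small $\varepsilon>0$, define
$$F_0=\frac1r\sum_{j=1}^r\Big[(1-\varepsilon)\delta_{z_j}+\frac\varepsilon2\big(\delta_{z_j-\varepsilon}+\delta_{z_j+\varepsilon}\big)\Big],\qquad F_1=(1-\varepsilon^5)F_0+\varepsilon^5G,$$
where $G$ is any distribution on $[0,1]$. Let $m$ be the moment vector of $F_1$. As the moments of $G$ range over the interior of $\mathcal M$, $m$ ranges over an open set. All constants below depend only on $r$ and $\varphi$.

**Local moments.** Let $F\in\mathcal P_m$ and $\Omega(u)=\prod_j(u-z_j)$. Since $4r\le K$,
$$\int\Omega^4dF=\int\Omega^4dF_1=O(\varepsilon^5).$$
For $0\le i\le3$, Hermite interpolation of order three at $z_1,\dots,z_r$ gives a polynomial $q_{ij}$ of degree less than $4r$ such that
$$\big|q_{ij}(u)-(u-z_j)^i\mathbf 1_{I_j}(u)\big|\le c\,\Omega(u)^4\quad\text{on }[0,1].$$
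The integrals of $q_{ij}$ under $F$ and $F_1$ agree. Hence, up to errors $O(\varepsilon^5)$,
$$\int_{I_j}(u-z_j)^i\,dF=\frac1r,\ \ 0,\ \ \frac{\varepsilon^3}r,\ \ 0\qquad\text{for }i=0,1,2,3. \tag{A.2}$$

**Decomposition of $\Phi$.** Let $\chi$ be the piecewise linear interpolant of $\varphi$ at the multiples of $1/r$. The function $\varphi-\chi$ is nonnegative and Lipschitz. It vanishes at these multiples and is positive between them.

By (A.2), the values of $F$ on $I_j$ are within $O(\varepsilon^5)$ of $[(j-1)/r,j/r]$, where $\chi$ is affine. Also,
$$\int_{I_j}F\,du=\frac1r\sum_{l<j}\int_{I_l}dF+\int_{I_j}(j/r-u)\,dF ,$$
which (A.2) determines up to $O(\varepsilon^5)$. It follows that
$$\Phi(F)-\Phi(F_1)=\int_0^1(\varphi-\chi)(F)\,du-\int_0^1(\varphi-\chi)(F_1)\,du+O(\varepsilon^5). \tag{A.3}$$
The second integrand is $O(\varepsilon)$ within distance $\varepsilon$ of the $z_j$ and $O(\varepsilon^5)$ elsewhere. Its integral is therefore $O(\varepsilon^2)$.

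**Distributions with few points.** Suppose that $F$ has fewer than $3r$ support points. Then some $I_j$ contains at most two. By (A.2), the conditional distribution on $I_j$ has variance $v\sim\varepsilon^3$ and third central moment $\kappa=O(\varepsilon^5)$.

It therefore has exactly two points, at distance $d$ and with probabilities $\alpha$ and $1-\alpha$. These satisfy
$$v=\alpha(1-\alpha)d^2,\qquad |\kappa|=v\,|2\alpha-1|\,d .$$
For small $\varepsilon$, the first equation gives $d\ge2\sqrt v\ge\varepsilon^{3/2}$. The second then gives $\alpha=1/2+O(\varepsilon^{1/2})$.

Between the two points, $F=(j-1/2)/r+o(1)$, so $(\varphi-\chi)(F)\ge c'>0$ there. By (A.3),
$$\Phi(F)-\Phi(F_1)\ge c'\varepsilon^{3/2}-O(\varepsilon^2),$$
which is positive for small $\varepsilon$. Hence $F$ is not a minimizer. $\square$

### Proof of Theorem 2.5

For a $2\pi$-periodic function or measure $g$, let $\hat g(j)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{-ijx}g$. For $g\in L^2$, let $\|g\|^2=\sum_j|\hat g(j)|^2$, and let $g_{>N}$ be the part of $g$ with frequencies $|j|>N$.

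**Lemma A.2** *Let $N\ge1$. Let $D$ be a real periodic function of bounded variation with $\hat D(j)=0$ for $|j|\le N$. Suppose that $D'+v$ is a nonnegative measure for some real $v\in L^2$. Then*
$$(N+1)\|D\|\le\frac{\pi}{\sqrt3}\|v\|+\|v_{>N}\|.$$

**Proof:** Let
$$\beta(x)=-\sum_{j\ne0}\frac{e^{ijx}}{j^2},$$
which equals $\pi x-x^2/2-\pi^2/3$ on $[0,2\pi]$. Put $x_l=2\pi l/(N+1)$. Let $\tau$ be the real trigonometric polynomial of degree at most $N$ that matches $\beta$ at $x_0,\dots,x_N$ and matches $\beta'$ at $x_1,\dots,x_N$. These $2N+1$ conditions determine $\tau$, because a nonzero trigonometric polynomial of degree at most $N$ has at most $2N$ zeros per period, counted with multiplicity.

The function $\eta=\beta-\tau$ vanishes at $0$ and $2\pi$, and to second order at $x_1,\dots,x_N$. If it changed sign, it would have at least $2N+3$ zeros in $[0,2\pi]$. By Rolle's theorem, $\eta''=-1-\tau''$ would have at least $2N+1$ zeros in $(0,2\pi)$. This is impossible for a trigonometric polynomial of degree at most $N$ with mean $-1$. So $\eta$ has constant sign. Its mean is
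$$\hat\eta(0)=-\hat\tau(0)=-\frac1{N+1}\sum_{l=0}^N\beta(x_l)=\sum_{l\neq0}\frac1{l^2(N+1)^2}=\frac{\pi^2}{3(N+1)^2}.$$
Hence $\eta\ge0$, and $|\hat\eta(j)|\le\hat\eta(0)$ for all $j$. Also $\hat\eta(j)=-1/j^2$ for $|j|>N$.

Let $\mu=D'+v$, so that $\hat\mu(j)=\hat v(j)$ for $|j|\le N$. Since $\eta$ and $\mu$ are nonnegative,
$$0\le\frac1{(2\pi)^2}\iint\eta(x-y)\,d\mu(x)\,d\mu(y)=\sum_j\hat\eta(j)|\hat\mu(j)|^2\le\hat\eta(0)\|v\|^2-\sum_{|j|>N}\frac{|\hat\mu(j)|^2}{j^2}.$$
Finally, $\hat D(j)=(\hat\mu(j)-\hat v(j))/(ij)$ for $|j|>N$, and Minkowski's inequality gives the result. $\square$

Now take any sequence $G_K\in\mathcal P_{m(K)}$. All its moments converge to those of the continuous cdf $F_p$, so $G_K\to F_p$ uniformly. Put $u(x)=(1-\cos x)/2$ and
$$w(x)=\tfrac12f(u(x))\,|\sin x|,\qquad D_K(x)=G_K(u(x))-F_p(u(x))\quad(0<x<\pi).$$
Extend $D_K$ to an odd periodic function. We have $w\in L^1$, and $\int w^2|\sin x|\,dx<\infty$ by Assumption 2.2. The jumps of $D_K$ at $0$ and $\pi$ are nonnegative, so $\mu_K=D_K'+w$ is a nonnegative measure.

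Equality of moments makes $G_K-F_p$ orthogonal on $[0,1]$ to polynomials of degree less than $K$. Since $\sin(jx)/\sin x$ is a polynomial of degree $j-1$ in $u(x)$, it follows that $\hat D_K(j)=0$ for $|j|\le K$.

**Step 1: the endpoints.** We show that, with an absolute constant $c$ and for $0<\delta\le1$,
$$\limsup_K K^2\int_{|\sin x|\le\delta}D_K^2\,|\sin x|\,dx\le c\int_{|\sin x|\le2\delta}w^2|\sin x|\,dx . \tag{A.4}$$
All integrals in this step are over one period.

Let $S$ be the periodic function equal to $(\pi-x)/(2\pi)$ on $(0,2\pi)$, and let $\Delta_K(x)=\sum_{|j|\le K}(1-\frac{|j|}{K+1})e^{ijx}$ be the Fejér kernel. By Vaaler (1985, Theorem 18), there is a trigonometric polynomial $S_K$ of degree at most $K$ such that $|S-S_K|\le\Delta_K/(2K+2)$.

Almost everywhere, $D_K=S*D_K'=(S-S_K)*D_K'$. Moreover $|D_K'|\le\mu_K+w$ and $\Delta_K*\mu_K=\Delta_K*w$. Therefore
$$|D_K(x)|\le\frac{(\Delta_K*w)(x)}{K+1}\le c\int\frac{w(y)\,dy}{(1+Kd(x,y))^2}, \tag{A.5}$$
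where $d$ is distance on the circle. Split the last integral into three parts.

- Where $|\sin y|\le1/K$, we have $1+K|\sin x|\le2(1+Kd)$. This part is at most $c(1+K|\sin x|)^{-2}\int_{|\sin y|\le1/K}w$. The last integral tends to zero, and $\int|\sin x|(1+K|\sin x|)^{-4}dx=O(K^{-2})$. So this part contributes nothing to (A.4).
- Where $1/K<|\sin y|\le2\delta$, we have $|\sin x|\le|\sin y|(1+Kd)$. The kernel $(1+Kd)^{-3/2}$ has integral $O(1/K)$. By Young's inequality, this part contributes at most the right side of (A.4).
- Where $|\sin y|>2\delta$ and $|\sin x|\le\delta$, we have $d\ge\delta$. This part is $O((K\delta)^{-2})$ and contributes nothing.

This proves (A.4). Taking $\delta=1$ gives
$$\int_0^1(G_K-F_p)^2du=O(K^{-2}). \tag{A.6}$$

**Step 2: the upper estimate.** Let $q=q_1\sin^2x$, where $q_1$ is a nonnegative trigonometric polynomial, and let $N_0$ be the degree of $q$. The function $qD_K$ has no frequency $|j|\le K-N_0$, and
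$$(qD_K)'+v_K=q\mu_K\ge0,\qquad v_K=qw-q'D_K .$$
Here $qw\in L^2$, and $v_K\to qw$ in $L^2$ because $D_K\to0$ uniformly. Lemma A.2 yields
$$\limsup_KK^2\|qD_K\|^2\le\frac{\pi^2}3\|qw\|^2 .$$

Let $\omega\ge0$ be continuous with compact support in $(0,\pi)$, and extend it evenly. We can choose $q_1$ to approximate $\sqrt\omega/\sin^2x$ uniformly from above. Since $D_K^2$ and $w^2$ are even, we obtain
$$\limsup_KK^2\int_0^\pi\omega D_K^2\,dx\le\frac{\pi^2}3\int_0^\pi\omega w^2dx . \tag{A.7}$$
By (A.4), the same holds for every continuous $\omega\ge0$ bounded by a multiple of $\sin x$.

**Step 3: equality for few support points.** Suppose that $G_K$ has at most $K/2+o(K)$ support points. On $(0,\pi)$, let $e_K=K^2D_K^2\,dx$. Let $\sigma_K$ put mass $1/K$ at each $x$ such that $u(x)$ is a support point of $G_K$.

Both sequences are bounded on compact subsets of $(0,\pi)$. Take any subsequence along which they converge vaguely, to $e$ and $\sigma$. The total mass of $\sigma$ is at most $1/2$. By (A.7), $e$ has a density $\gamma\le\pi^2w^2/3$. Let $\rho$ be the density of the absolutely continuous part of $\sigma$.

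Fix $\lambda>0$ and a compact interval $I\subset(0,\pi)$. Apply Lemma A.1 to $H(x)=F_p(u(x))$, whose derivative is $w$, with $E=\{w\ge\lambda\}$. This gives
$$e_K(I)\,\big(\sigma_K(I)+1/K\big)^2\ge\lambda^2|E\cap I|^3/12 .$$
Because $I$ is compact, passing to the limit gives $e(I)\sigma(I)^2\ge\lambda^2|E\cap I|^3/12$. Divide by $|I|^3$ and apply Lebesgue's differentiation theorem for each rational $\lambda$. We obtain
$$\gamma\rho^2\ge w^2/12\quad\text{almost everywhere.}$$

Since $w>0$ almost everywhere and $\gamma\le\pi^2w^2/3$, it follows that $\rho\ge1/(2\pi)$. But $\int_0^\pi\rho\le1/2$. Hence $\rho=1/(2\pi)$ and $\gamma=\pi^2w^2/3$ almost everywhere. The limit does not depend on the subsequence. Together with (A.4), this shows that (A.7) holds as a limit, with equality, for every continuous $\omega\ge0$ bounded by a multiple of $\sin x$.

**Step 4: expansion of $\Phi$.** Return to an arbitrary sequence $G_K$, and let $A(u)=\varphi'(F_p(u))$. Taylor's formula, uniform convergence and (A.6) give
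$$\Phi(G_K)-\Phi(F_p)=\int_0^1A\,(G_K-F_p)\,du-\frac12\int_0^1|\varphi''(F_p)|\,(G_K-F_p)^2du+o(K^{-2}).$$

We show that the first term is $o(K^{-2})$. Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $A_j=\int AL_j$. They satisfy $(u(1-u)L_j')'=-j(j+1)L_j$. Integration by parts and Bessel's inequality, applied to the $L_j'$ with weight $u(1-u)$, give
$$\sum_jj(j+1)A_j^2\le\int_0^1u(1-u)A'(u)^2du<\infty,$$
by Assumption 2.2. Hence $\sum_{j\ge K}A_j^2=o(K^{-2})$. Since $G_K-F_p$ is orthogonal to $L_0,\dots,L_{K-1}$, the claim follows from the Cauchy–Schwarz inequality and (A.6).

Now take $\omega(x)=\frac14|\varphi''(F_p(u(x)))|\sin x$. We have shown that
$$K^2\big[\Phi(F_p)-\Phi(G_K)\big]=K^2\int_0^\pi\omega D_K^2\,dx+o(1),$$
and a change of variables gives $\frac{\pi^2}3\int_0^\pi\omega w^2dx=\Lambda$. By Step 2, all limit points of the left side lie in $[0,\Lambda]$. By Step 3, the left side tends to $\Lambda$ when $G_K$ has at most $K/2+o(K)$ points.

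Apply the first fact to maximizers of $\Phi$. Since $\overline\Phi(K)\ge\Phi(F_p)$, this gives the expansion of the upper bound. Apply the first fact to minimizers and the second to principal representations. This gives the expansion of the lower bound. The last assertion of the theorem then follows from the second fact. $\square$

### Proof of Theorem 3.1

We use the notation of the proof of Theorem 2.4. Fix measures $\mu_k=a_kF^k$ that attain $\overline\Phi$, and let $Q$ be any minimizer of $\Gamma$. By (A.1), each $\mu_k$ is carried by the closed set $\{Q_k=C\}$.

Each $\mu_k$ gives positive mass to $(0,1)$ and has no atom there. The set of $u\in(0,1)$ with $F^*(u)\in\{0,1\}$ is $F^*$-null. Hence the support of $\mu_k$ contains infinitely many $u\in(0,1)$ with $0<F^*(u)<1$. At each of them,
$$Q_k'(u)=s(u)=-\varphi'(F^*(u)).$$
The right side does not depend on $Q$, so the polynomial $Q_k'$ is determined. If $u$ and $u'$ are such points for groups $k$ and $l$, then
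$$Q_k(u)-Q_l(u')=C(u)-C(u')=-\int_{u'}^u\varphi'(F^*(t))\,dt .$$
So $Q$ is determined up to a common constant.

Thus $V$, as a function on the affine hull of $B$, has a unique supergradient at $b^0$. It is therefore differentiable there (Rockafellar, 1970, Theorem 25.1).

Let $\widehat b$ be the sample mean of the array with entries $\mathbf 1\{K_i=k\}(X_i)_j/(k)_j$. It has expectation $b^0$ and lies in the affine hull of $B$. With probability tending to one, it lies in $B$, and then $\inf\widehat\Gamma=V(\widehat b)$. Consequently
$$\inf\widehat\Gamma-\overline\Phi=\langle Q,\widehat b-b^0\rangle+o_P(n^{-1/2})=\frac1n\sum_{i=1}^n\big(Y_i(Q)-E[Y_1(Q)]\big)+o_P(n^{-1/2}).$$
The central limit theorem and the delta method complete the proof. $\square$
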